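# Minimax rates for multiclass classification of functional data through deep neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the minimax Kullback–Leibler risk for estimating conditional class probabilities from the scores of a random function. Each class has its own composition structure and its own behaviour near zero. The scores may be heavy-tailed, and they may be recorded with an error that depends on the sampling frequency. One sparse ReLU network, trained by penalized cross-entropy, attains the rate adaptively. The result improves both convergence theorems of Wang and Cao, by polynomial factors over a range of parameters, and supplies matching lower bounds. The rate is governed by pairs of classes rather than by the hardest class, and it can have several phase transitions in the sampling frequency.

## 1 Introduction

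Curves and images are often classified by projecting them on a basis and passing the scores to a neural network. Wang, Cao and Shang [12] analysed this procedure for two classes. Wang and Cao [11] introduced a $K$-class version, mfDNN, which estimates the conditional class probabilities by minimizing cross-entropy. For $n$ fully observed curves, their Theorem 3.1 bounds the truncated Kullback–Leibler (KL) risk by $n^{-\theta}\log^3n$, where $\theta$ is set by the hardest class. When sampling at $m$ points perturbs the scores by $m^{-\tau}$, their Theorem 3.2 adds a term $m^{-\tau\tilde\beta}$ with $\tilde\beta\le1$. Neither comes with a lower bound. We refer throughout to the May 2023 version of [11].

For covariates in a cube, Bos and Schmidt-Hieber [4] showed how the KL risk depends on an index $\alpha$ that controls small class probabilities. Zhang, Shi and Zhou [19] and Yara and Terada [15] proved near-optimality under composition assumptions when $\alpha=0$; see [16] for Poisson intensities. These results concern bounded, exactly observed covariates and a common smoothness class. For functional data, critical sampling frequencies are known for the binary misclassification risk, in Gaussian models [13] and in an infinite-dimensional smoothness class [14]. They are also known for functional linear regression [5]. Those losses are not sensitive to small probabilities in the way KL is.

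This paper gives matching upper and lower bounds, jointly in $n$ and $m$. They have three main consequences.

1. A class probability is hard to estimate only where some other class probability is hard as well. For bounded scores and a common $\alpha$, the second hardest class sets the exponent.
2. Heavy tails interact with small probabilities. They can slow the rate however many finite moments are assumed.
3. The cost of discretization is often well below $m^{-\tau\tilde\beta}$. For twice differentiable probabilities and mean-square score errors it is $m^{-2\tau}$ up to logarithms, even if the probabilities vanish.

We do not need the uniform lower bound on the probabilities assumed in [11], or its restriction on the decay of the truncation error.

Section 2 describes the model and the classifier. Section 3 states the results, Section 4 gives examples, and Section 5 concludes. The Appendix contains the proofs.

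## 2 Methodology

### 2.1 The $K$-class functional model

Fix $K\ge2$. Let $X$ be a random element of $L^2([0,1]^d)$ with label $Y\in\{1,\dots,K\}$, and put $\pi_k(X)=\mathbb P(Y=k\mid X)$. The scores are $\xi_j=\langle X,\psi_j\rangle$ for a fixed orthonormal system $(\psi_j)_{j\ge1}$. Orthonormality is used only for lower bounds, so the upper bounds also apply to merged class-wise Karhunen–Loève systems.

We observe recorded scores $\hat\xi=(\hat\xi_j)_{j\ge1}$ that satisfy $\mathbb P(Y=k\mid X,\hat\xi)=\pi_k(X)$. Full observation means $\hat\xi=\xi$. The training data $(\hat\xi^{(i)},Y_i)$, $i\le n$, come from independent copies of $(X,\hat\xi,Y)$, and $n\ge2$. The curve to be classified is recorded in the same way.

### 2.2 The deep neural network classifier

Let $Z\in[-n,n]^J$ consist of the first $J$ recorded scores, clipped at $\pm n$. Write $\sigma_{\mathbf v}(z)=(z-\mathbf v)_+$, and let $\sigma^*$ be the softmax map on $\mathbb R^K$. The class $\mathcal F(L,J,s)$ consists of the functions
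$$f(z)=\sigma^*\big(\mathbf W_L\sigma_{\mathbf v_L}\cdots\mathbf W_1\sigma_{\mathbf v_1}\mathbf W_0z\big)$$
with at most $s$ nonzero parameters, all in $[-1,1]$. The hidden widths may be taken equal to $s$. Let $\hat f$ be a measurable minimizer of
$$-\frac1n\sum_{i=1}^n\log f_{Y_i}(Z_i)+\operatorname{pen}(L,s),\qquad \operatorname{pen}(L,s)=\frac{20\,sL\log(2nJK)}{n},\tag{2.1}$$
over $1\le L,s\le n$ and $f\in\mathcal F(L,J,s)$. This is the mfDNN estimator of [11] with its size selected by a penalty. A new curve is assigned to the largest coordinate of $\hat f(Z)$.

## 3 Theoretical properties

### 3.1 Functional data space

#### 3.1.1 Assumptions on probabilities and scores

Fix $R\ge1$. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable and $|\cdot|$ for the maximum norm of a vector. The conventions $1/\infty=0$ and $0^0=1$ apply. Constants $c,C$ may depend on all fixed parameters, but not on $n$, $m$, $J$ or the distribution.

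**Assumption 1** (Small values). For each $k$, the index $\alpha_k\in[0,\infty]$ satisfies $\mathbb P(\pi_k(X)\le x)\le Rx^{\alpha_k}$ for all $x>0$. For $\alpha_k=\infty$ the condition means $\pi_k(X)\ge1/R$ almost surely.

This condition comes from [4] and is void when $\alpha_k=0$. The uniform lower bound of [11] is the case $\alpha_k=\infty$.

**Assumption 2** (Moments). For a given $\omega\in[1,\infty]$, $\|\xi_j\|_\omega\le R$ for all $j$.

#### 3.1.2 Conditional probabilities with composition structure

Let $\mathcal C^\beta(\mathbb R^t,R)$ be the Hölder ball of radius $R$. Its norm is the sum of the supremum norms of the derivatives of order less than $\beta$ and the $(\beta-\lceil\beta\rceil+1)$-Hölder seminorms of the derivatives of order $\lceil\beta\rceil-1$.

As in [9, 11], class $k$ has a depth $q^{(k)}\ge0$, widths $d_u^{(k)}$, dimensions $t_u^{(k)}\le d_u^{(k)}$ and smoothness indices $\beta_u^{(k)}>0$. We omit the superscript when the class is clear. Set $d_{q+1}=1$ and $d_0=r:=\sum_kt_0^{(k)}d_1^{(k)}$, which bounds the number of scores in use. Let $\mathcal G_k$ be the set of nonnegative functions
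$$g=h_q\circ\cdots\circ h_0,\qquad h_u:\mathbb R^{d_u}\to\mathbb R^{d_{u+1}},$$
where each component of $h_u$ depends on at most $t_u$ coordinates and belongs to $\mathcal C^{\beta_u}(\mathbb R^{t_u},R)$. Define
$$\tilde\beta_u=\beta_u\prod_{v>u}(\beta_v\wedge1),\qquad \gamma_k=\max_u\frac{t_u^{(k)}}{\tilde\beta_u^{(k)}},\qquad b_k=2\wedge\min_u\tilde\beta_u^{(k)},\qquad \nu_k=\Big(1-\frac1{b_k}\Big)_+ .$$

**Assumption 3** (Truncation). For a given $\varrho>0$ and every $J\ge R$, there are $j_1,\dots,j_r\le J$ and $g_k\in\mathcal G_k$ such that
$$\mathbb E\big|\pi_k(X)-g_k(\xi_{j_1},\dots,\xi_{j_r})\big|\le RJ^{-\varrho},\qquad k=1,\dots,K.$$

The composition and truncation conditions of [11] give this bound after integrating the tail probability. That paper asks for local Hölder smoothness without specifying a radius, which a uniform risk bound requires. For bounded scores, smooth cutoffs turn a local radius into a global one.

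Let $\mathcal H_\infty$ be the set of laws that satisfy Assumptions 1–3 with $\hat\xi=\xi$. The lower bounds alone use the following condition, familiar from [9, Theorem 3].

**Condition (L).** For all $k$ and $u\ge1$, $t_u^{(k)}\le\min(d_1^{(k)},\dots,d_u^{(k)})$. Moreover, $R$ exceeds a constant that depends on the other parameters.

### 3.2 Convergence in Kullback–Leibler divergence

#### 3.2.1 The risk

Fix $C_0\ge2$. For probability vectors $\pi$ and $f$, put
$$\mathrm{KL}_{C_0}(\pi,f)=\sum_k\pi_k\Big(C_0\wedge\log\frac{\pi_k}{f_k}\Big),\qquad H^2(\pi,f)=\sum_k(\sqrt{\pi_k}-\sqrt{f_k})^2 .$$
The risk under a law $P$ is $\mathcal R_P(\hat f)=\mathbb E\,\mathrm{KL}_{C_0}(\pi(X),\hat f(Z))$. Lemma 3.4 of [4] states, in this normalization, that
$$H^2\le \mathrm{KL}_{C_0}\le2\exp(C_0/2)H^2.\tag{3.1}$$
Below, $\inf_{\tilde f}$ ranges over all estimators based on the training data and the entire recorded sequence $\hat\xi$. We fix any $c_0>1/\varrho$.

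#### 3.2.2 Convergence rate for fully observed functional data

Let $\mathcal T_k\subset\mathbb R^2$ be the convex hull of
$$(1,0),\qquad \Big(0,\frac12\Big),\qquad \Big(\frac{\alpha_k}{1+\alpha_k},\frac1{1+\alpha_k}\Big),$$
omitting the last point if $\alpha_k=\infty$. Define
$$\Gamma_k(x,z)=\max_u\,t_u^{(k)}\Big(\frac{z}{\tilde\beta_u^{(k)}}+\mathbb 1\{u=0\}\frac x\omega\Big),$$
and
$$\Gamma=\max_{k\ne l}\ \max_{(x,z)\in\mathcal T_k}\ \min\{\Gamma_k(x,z),\Gamma_l(x,z)\},\qquad \theta^*=\frac1{1+\Gamma}\in(0,1).\tag{3.2}$$

**Theorem 3.1.** *If $R\vee n^{\theta^*/\varrho}\le J\le n^{c_0}$, then*
$$\sup_{P\in\mathcal H_\infty}\mathcal R_P(\hat f)\le Cn^{-\theta^*}\log^3n .$$
*For $\omega=\infty$, the factor $\log^3n$ can be replaced by $\log^2n$. Under Condition (L),*
$$\inf_{\tilde f}\sup_{P\in\mathcal H_\infty}\mathcal R_P(\tilde f)\ge cn^{-\theta^*}.$$

**Remark 1.** Put $\bar\alpha_k=\alpha_k\wedge1$ and let $\omega=\infty$. The exponent of [11] and the minimax exponent are
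$$\theta=\min_k\frac{1+\bar\alpha_k}{1+\bar\alpha_k+\gamma_k},\qquad 
\theta^*=\min_k\frac{1+\bar\alpha_k}{1+\bar\alpha_k+\min\{\gamma_k,\max_{l\ne k}\gamma_l\}} .\tag{3.3}$$
We have read $\alpha_k$ in [11] as $\bar\alpha_k$. This cap is noted in [4], and the lower bound shows that it is necessary.

Thus $\theta^*\ge\theta$. For a common $\alpha$, the inequality is strict exactly when a single class attains the largest $\gamma_k$. In addition, every $\varrho>0$ is allowed here, whereas Assumption 4 of [11] forces $\varrho$ to be sufficiently large.

#### 3.2.3 Convergence rate for discretely observed functional data

**Assumption 4** (Recording error). For given $\tau>0$ and $p\in[1,\infty]$, $\|\hat\xi_j-\xi_j\|_p\le Rm^{-\tau}$ for all $j$.

The hypothesis of [11] is the case $p=1$. The upper bounds use only $j\le J$. For $2\le m\le\infty$, let $\mathcal H_m$ be the set of laws that satisfy Assumptions 1–4.

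For an integer $N\ge1$, define
$$\epsilon_k(N,T)=\max_u\Big(T^{\mathbb 1\{u=0\}}N^{-1/t_u^{(k)}}\Big)^{\tilde\beta_u^{(k)}},$$
$$A_k(w,y)=\max\Big\{\epsilon_k(N,w^{-1/\omega}),\ \big(m^{-\tau}w^{-1/p}\big)^{b_k\wedge1}y^{\nu_k}\Big\}.$$
Think of a region of probability $w$ on which $\pi_k$ has size $y$. Then $A_k(w,y)$ is the size of a perturbation that the structure of class $k$ cannot resolve with $N$ parameters and $m$ sampling points.

Call $(w,y,a)\in(0,1]^3$ *admissible* if, for some $k\ne l$,
$$a\le y,\qquad w\le y^{\alpha_k},\qquad a\le A_k(w,y),\qquad a\le A_l(w,1).\tag{3.4}$$
For $\alpha_k=\infty$, the second condition means $y=1$. Set
$$\mathcal A(N,m)=\sup_{\text{admissible}}\frac{wa^2}{y},\qquad \phi_{n,m}=\min_{1\le N\le n}\Big\{\mathcal A(N,m)+\frac Nn\Big\}.\tag{3.5}$$
After taking logarithms, $\mathcal A$ is computed by finitely many linear programs in three variables.

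**Theorem 3.2.** *If $R\vee\phi_{n,m}^{-1/\varrho}\le J\le n^{c_0}$, then*
$$\sup_{P\in\mathcal H_m}\mathcal R_P(\hat f)\le C\phi_{n,m}\log^3n .$$
*For $\omega=\infty$, the factor $\log^3n$ can be replaced by $\log^2n$. Under Condition (L),*
$$\inf_{\tilde f}\sup_{P\in\mathcal H_m}\mathcal R_P(\tilde f)\ge c\,\phi_{n,m}.$$

For large $n$, the choice $J=\lceil n^{1/\varrho}\rceil$ is always permitted. The estimator then needs no knowledge of $\alpha_k,\omega,p,\tau,m$ or the composition parameters.

**Corollary 3.3.** *Let $J$ be as in Theorem 3.2.*

*(a) Suppose all classes have the same composition parameters. Write $b=b_k$ and $\alpha=\min_k\alpha_k$, and let*
$$\kappa=\min\Big\{p,\ 2(b\wedge1),\ \frac{1+\alpha}{1/b+\alpha/p}\Big\},\tag{3.6}$$
*omitting the last entry if $\alpha=\infty$. Then $\phi_{n,m}\asymp n^{-\theta^*}+m^{-\tau\kappa}$ and*
$$\sup_{P\in\mathcal H_m}\mathcal R_P(\hat f)\le C\big(n^{-\theta^*}\log^3n+m^{-\tau\kappa}\log^2m\big).$$
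*The factor $\log^2m$ is absent if $\alpha=\infty$.*

*(b) Let the composition parameters be arbitrary, and let $\omega=\alpha_1=\dots=\alpha_K=\infty$. Put $\kappa=\min\{p,2,2b_{(2)}\}$, where $b_{(2)}$ is the second smallest of the $b_k$. Then $\phi_{n,m}\ge m^{-\tau\kappa}$ and, with $\theta$ as in (3.3),*
$$\sup_{P\in\mathcal H_m}\mathcal R_P(\hat f)\le C\big(n^{-\theta}\log^2n+m^{-\tau\kappa}\big).$$

**Remark 2.** In place of $\kappa$, [11] has $\tilde\beta=\max_k(\tilde\beta_0^{(k)}\wedge1)$. In case (a), this equals $b\wedge1$ whenever $\beta_0\le1$ or all $\beta_u\ge1$. We always have $\kappa\ge b\wedge1$. Already for $p=1$, the inequality is strict if $b<1$ and $\alpha>0$. In other configurations, such as a smooth first layer followed by a very rough one, $\tilde\beta$ can exceed $\kappa$. Theorem 3.2 then shows that the exponent $\tilde\beta$ is not attainable over $\mathcal H_m$.

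**Remark 3.** The estimator $(1-1/n)\hat f+1/(nK)$ satisfies the same upper bounds in untruncated KL risk, with one more factor $\log n$. This follows from (3.1) and the inequality $\mathrm{KL}(\pi,f)\le\{2+\log\max_k(\pi_k/f_k)\}H^2(\pi,f)$ of [3].

## 4 Examples

### 4.1 Classes of unequal complexity

Take $K=3$, bounded scores, $\alpha_k=1$ and $q^{(k)}=0$. Let $(t_0,\beta_0)$ equal $(6,1)$, $(2,1)$ and $(6,3)$ for the three classes. The bound of [11] is $n^{-1/4}\log^3n$. Theorem 3.1 gives $n^{-1/2}\log^2n$, and the exponent $1/2$ is optimal.

### 4.2 Heavy-tailed scores

If every $\pi_k$ is a $\beta$-smooth function of $t$ scores, then
$$\theta^*=\frac{\lambda}{\lambda+t},\qquad\lambda=\min\Big\{\omega,\ 2\beta,\ \frac{1+\alpha}{1/\beta+\alpha/\omega}\Big\},\qquad\alpha=\min_k\alpha_k .$$
For $\alpha=\infty$ the last entry is omitted. This recovers the moment threshold $\omega=2\beta$ known in regression [7]. For $0<\alpha\le1$ there is no threshold: every finite $\omega$ gives a slower rate than bounded scores do.

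Next let $K=2$, $\alpha_k=\infty$ and $\omega=2$. Give class 1 the parameters $q=0$ and $t_0=\beta_0=4$. Give class 2 the parameters $q=1$, $t_0=\beta_0=\beta_1=1$ and $d_1=t_1=4$. On the segment $x+2z=1$ we have $\Gamma_1=2-3z$ and $\Gamma_2=\max(1/2,4z)$. Either structure alone yields the exponent $1/3$, but $\Gamma=8/7$ and $\theta^*=7/15$. The optimal rate therefore cannot be obtained by simply eliminating one class.

### 4.3 Phase transitions

Let all classes be $\beta$-smooth with $q=0$ and a common $t_0$.

- If $\beta=1/2$, $\alpha=\infty$ and $p=1$, the term $m^{-\tau/2}$ of [11] improves to $m^{-\tau}$.
- If $\beta\ge2$ and $p\ge2$, then $\kappa=2$ for every $\alpha$.

For bounded scores, both cases reduce the critical sampling frequency to the square root of the earlier one, up to logarithms.

Unequal classes can produce more than one transition. Take $K=2$, $\alpha_k=\omega=\infty$, $p\ge2$ and $q^{(k)}=0$, with $(t_0,\beta_0)=(6,1)$ and $(1,1/2)$. The supremum in (3.5) is attained at $w=y=1$, which gives
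$$\phi_{n,m}\asymp\min\{n^{-1/4}+m^{-2\tau},\ n^{-1/2}+m^{-\tau}\}.$$
As $m$ grows, the rate is successively $m^{-2\tau}$, $n^{-1/4}$, $m^{-\tau}$ and $n^{-1/2}$. The transitions occur at $m^\tau=n^{1/8}$, $n^{1/4}$ and $n^{1/2}$.

## 5 Summary

Under Condition (L), the penalized mfDNN classifier is minimax over $\mathcal H_m$ up to a factor $\log^3n$, for every sampling frequency. We do not determine the exact logarithmic factor. The analysis concerns global minimizers and independent recorded observations, so it does not cover a basis estimated from the training sample itself.

In our model the functions $g_k$ are tied together only through the distribution of the scores. If one also requires $\sum_kg_k=1$ on all of $\mathbb R^r$, the upper bounds remain valid. The lower bounds also remain valid when the classes have common composition parameters (Remark 4). For unequal parameters, we do not claim sharpness over that smaller class.

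## Appendix: Proofs

### A.1 An oracle inequality

The first lemma uses the argument of Barron and Cover [2], with a network cover as in [9].

**Lemma A.1.** *The estimator (2.1) satisfies*
$$\mathbb EH^2(\pi(X),\hat f(Z))\le2\inf_{L,s\le n}\ \inf_{f\in\mathcal F(L,J,s)}\big\{\mathbb E\,\mathrm{KL}(\pi(X),f(Z))+\operatorname{pen}(L,s)\big\}+\frac8n .$$

*Proof.* Put $Q=2nJK$. On $[-n,n]^J$, the activations in layer $j$ are at most $n(s+1)^j$. By induction, moving each nonzero parameter by at most $\epsilon$ changes the logits by at most $\epsilon n(L+1)(s+1)^{L+1}$. Round the parameters to multiples of
$$\epsilon=\{n^2(L+1)(s+1)^{L+1}\}^{-1}.$$
This changes each $\log f_k$ by at most $2/n$. There are at most $Q^3$ parameter positions and $Q^{L+4}$ grid values. Hence there are at most $Q^{s(L+7)}$ rounded networks for each pair $(L,s)$.

Write $\ell_f=\log\{\pi_Y(X)/f_Y(Z)\}$ and $h(f)=\mathbb EH^2(\pi(X),f(Z))$, and let $\mathbb P_n$ be the empirical mean. For fixed $f$, $\mathbb E\exp(-\ell_f/2)=1-h(f)/2$. Summing over $(L,s)$ and the rounded networks gives
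$$\mathbb E\sum\exp\Big[\frac n2\{h(f)-\mathbb P_n\ell_f-\operatorname{pen}(L,s)\}\Big]\le\sum_{L,s\le n}Q^{s(L+7)-10sL}\le n^2Q^{-2}\le1 .$$

Let $\bar f$ be the rounding of $\hat f$. Jensen's inequality gives $\mathbb Eh(\bar f)\le\mathbb E\{\mathbb P_n\ell_{\bar f}+\operatorname{pen}(\hat L,\hat s)\}$. By (2.1), this is at most $2/n$ plus the infimum in the statement. Finally, $H^2(\bar f,\hat f)\le\mathrm{KL}(\bar f,\hat f)\le2/n$, so $h(\hat f)\le2h(\bar f)+4/n$. ∎

### A.2 Approximation and regularity

In this section, a *network of size $S$* has linear output, depth $O(\log n)$ and at most $S$ nonzero parameters, all in $[-1,1]$. Each of the following operations costs $O(\log n)$ parameters:

- carrying one number through the layers;
- multiplying a number by a constant of size $n^{O(1)}$, by repeated doubling;
- taking a maximum or a minimum, or clipping at levels of size $n^{O(1)}$;
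- multiplying two numbers of size $n^{O(1)}$ to any fixed polynomial accuracy.

The last follows by rescaling Lemma A.2 of [9], which is based on [17]. That lemma approximates $xy$ on $[0,1]^2$ within $2^{-j}$, using depth $j+4$, width 6 and parameters in $[-1,1]$. By homogeneity of the ReLU, a scalar network of bounded depth with $S$ parameters of size $n^{O(1)}$ can be rewritten as a network of size $O(S+\log n)$.

Put $\chi(x)=1\wedge(2-|x|)_+$. The next proof shares multiplications between cells, in the spirit of [18]. It treats the logarithm dyadically, as in [19].

**Lemma A.2.** *(a) Let $g\in\mathcal G_k$, $1\le N\le n$ and $1\le T\le4n$. A network of size $O(N+\log n)$ approximates $g$ on $[-T,T]^r$ within $C\epsilon_k(N,T)$.*

*(b) For each $\gamma>0$, a network of size $O(n^\gamma)$ approximates $\log$ on $[1/n,1]$ within $C/n$.*

*Proof.* First take $f\in\mathcal C^\beta(\mathbb R^t,C)$ and $M=\lceil N^{1/t}\rceil$. For $i\in\{-M,\dots,M\}^t$, let $\sum_\mu c_{i\mu}x^\mu$ be the Taylor polynomial of $x\mapsto f(Tx/M)$ at $i$, of degree $\lceil\beta\rceil-1$. Its coefficients have size $n^{O(1)}$. On $[-M,M]^t$, the function
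$$\sum_i\sum_\mu c_{i\mu}x^\mu\prod_{j=1}^t(1-|x_j-i_j|)_+$$
is within $C(T/M)^\beta$ of $f(Tx/M)$. Grouping the indices modulo 3 rewrites it as
$$\sum_{v\in\{0,1,2\}^t}\sum_\mu x^\mu\Big\{\sum_{i\equiv v}c_{i\mu}\chi(x-i)\Big\}\prod_{j=1}^t\Big\{\sum_{i_j\equiv v_j}(1-|x_j-i_j|)_+\Big\}.$$
Indeed, if $|x-i|<1$, then $\chi(x-i)=1$ and $\chi(x-i')=0$ for every other $i'\equiv i$. Each expression in braces is computed exactly with bounded depth and $O(M^t)$ parameters. Only boundedly many multiplications remain. So size $O(N+\log n)$ gives error $C(TN^{-1/t})^\beta$.

For (a), apply this to the components of $h_0$ on $[-T,T]^{t_0}$, and to those of each later $h_u$ on $[-R,R]^{t_u}$. Clip all outputs to $[-R,R]$. The map $h_q\circ\cdots\circ h_{u+1}$ is Hölder with exponent $\prod_{v>u}(\beta_v\wedge1)$. Replacing the layers one at a time gives the bound.

For (b), let $j_0=\lceil\log_2n\rceil$. On $[1/n,1]$,
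$$\log x=\sum_{j=1}^{j_0}\big[\log\{1\vee(2^jx\wedge2)\}-\log2\big].$$
On $[1,2]$ the logarithm agrees with a smooth, compactly supported function. Approximate it within $Cn^{-2}$ by the first paragraph, taking $\beta>2\vee(2/\gamma)$ and $N=\lceil n^{2/\beta}\rceil$. ∎

The next lemma is a Hölder form of Glaeser's inequality [6].

**Lemma A.3.** *If $g\in\mathcal G_k$ and $e=|x-x'|\le1$, then*
$$|g(x)-g(x')|\le C\{e^{b_k}+e^{b_k\wedge1}g(x)^{\nu_k}\}.$$

*Proof.* Write $b=b_k$. If some $\beta_u\le1$, then $b=\prod_u(\beta_u\wedge1)$ and $g$ is $b$-Hölder, which proves the claim.

Otherwise $1<b\le2$, and $\nabla g$ is $(b-1)$-Hölder by the chain rule. Nonnegativity gives $0\le g(x)+z\,\partial_jg(x)+C|z|^b$ for every real $z$. Optimizing over $z$ yields $|\partial_jg(x)|\le Cg(x)^{1-1/b}$. Taylor's formula finishes the proof. ∎

### A.3 The upper bound

**Proposition A.4.** *Let $1\le N\le n$ and $R\le J\le n^{c_0}$. Put $\Delta=1\wedge\{\mathcal A(N,m)+J^{-\varrho}+1/n\}$. Then*
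$$\sup_{P\in\mathcal H_m}\mathcal R_P(\hat f)\le C\Big\{\Delta\log^2(3/\Delta)+\Big(\frac Nn+n^{-\theta^*}\Big)\log^3n\Big\}.$$
*If $\omega=\infty$, then $\log^3n$ can be replaced by $\log^2n$. If all $\alpha_k=\infty$, the factor $\log^2(3/\Delta)$ can be removed.*

*Proof.* The risk is bounded, so we may assume that $n$ is large and $\Delta<1$. Fix $P$, and take the functions and indices of Assumption 3. Let $V$, $\hat V$ and $Z_*$ be the corresponding $r$ coordinates of $\xi$, $\hat\xi$ and $Z$. Write $\pi_k=\pi_k(X)$, $\mathcal A=\mathcal A(N,m)$ and $\delta=m^{-\tau}$. Define
$$e=1\wedge|V-\hat V|,\qquad e_0=\max_l|\pi_l-g_l(V)|+\mathbb 1\{|V|>n-1\}+\frac1n .$$
Then $e_0$ is bounded and $\mathbb Ee_0\le C\Delta$. Call an outcome *regular* if $e<1$ and $|V|\le n-1$. On regular outcomes, $Z_*=\hat V$. Fix a class $k$.

*Step 1: combining two approximations.* For $0\le j\le\lceil\log_2n\rceil$, let $Q_j=[-2^{j+1},2^{j+1}]^r$. Lemma A.2 gives networks $G_1$ and $G_2$ that approximate $g_k$ and $1-\sum_{l\ne k}g_l$ on $Q_j$. Their errors are at most
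$$\varepsilon_1=C\epsilon_k(N,2^j),\qquad\varepsilon_2=C\max_{l\ne k}\epsilon_l(N,2^j).$$

Put $b'=1\wedge\min_{l\ne k}b_l$. On regular outcomes with $\hat V\in Q_j$, Lemma A.3 and $\sum_l\pi_l=1$ give $|G_i(\hat V)-\pi_k|\le\varepsilon_i+\rho_i$, where
$$\rho_1=C(e_0+e^{b_k}+e^{b_k\wedge1}\pi_k^{\nu_k}),\qquad\rho_2=C(e_0+e^{b'}).$$
For $b_k>1$, we used $g_k(V)^{\nu_k}\le\pi_k^{\nu_k}+e_0^{\nu_k}$ and Young's inequality $e\,e_0^{\nu_k}\le e^{b_k}+e_0$.

Set $(i,i')=(1,2)$ if $b_k\ge b'$, and $(i,i')=(2,1)$ otherwise. In both cases $\rho_i\le C\rho_{i'}$. Let $U_{kj}$ be the projection of $G_{i'}$ onto $[G_i-\varepsilon_i,\,G_i+\varepsilon_i]$, then clipped to $[0,1]$. This device is related to Lepski's method [8], and ReLU units compute it exactly.

The projection of $\pi_k$ onto that interval is within $\rho_i$ of $\pi_k$, and projections are 1-Lipschitz. Therefore
$$|U_{kj}(\hat V)-\pi_k|\le\rho_i+\min\{2\varepsilon_i,\ \varepsilon_{i'}+\rho_{i'}\}\le C\min\{\varepsilon_1+\rho_1,\ \varepsilon_2+\rho_2\}.\tag{A.1}$$

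*Step 2: joining the cubes.* Let $j_0=\lceil\log_2n\rceil$ if $\omega<\infty$, and $j_0=\lceil\log_2(R+1)\rceil$ otherwise. Put $\chi_j(x)=\chi(2^{-j}x)$ for $j\ge0$ and $\chi_{-1}=0$. The weights $\chi_j-\chi_{j-1}$, $0\le j\le j_0$, are nonnegative. On regular outcomes they sum to one at $\hat V$. The $j$th weight vanishes at $x$ unless $x\in Q_j$ and $2^j\le2(1\vee|x|)$.

Let $U_k$ be a $[0,1]$-valued network within $1/n$ of $\sum_j(\chi_j-\chi_{j-1})U_{kj}$. Its size is $O\{(j_0+1)(N+\log n)\}$.

*Step 3: reduction to admissible triples.* Define $W\in(0,1]$ by
$$W^{-1}=\max\Big\{1,\ \Big(\frac{|V|}R\Big)^\omega,\ \Big(\frac{|V-\hat V|}{R\delta}\Big)^p,\ \pi_k^{-\alpha_k}\Big\}.$$
Omit any entry whose exponent is infinite, and omit the third entry if $\delta=0$. Assumptions 1, 2 and 4 give
$$|V|\le RW^{-1/\omega},\qquad|V-\hat V|\le R\delta W^{-1/p},\qquad\mathbb P(W<w)\le Cw\quad(0<w\le1).\tag{A.2}$$
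If $\alpha_k=\infty$, they also give $\mathbb EW^{-1}\le1+2r$. Put
$$\mathcal E=\min\Big\{1,\ A_k(W,\pi_k)\vee(\delta W^{-1/p})^{b_k},\ \max_{l\ne k}A_l(W,1)\Big\}.$$
We claim that
$$|U_k(Z_*)-\pi_k|\le C(e_0+\mathcal E).\tag{A.3}$$
On regular outcomes, every $j$ with nonzero weight satisfies $2^j\le4RW^{-1/\omega}$, so (A.3) follows from (A.1) and (A.2). If $e=1$, then $\mathcal E\ge R^{-2}$. If $|V|>n-1$, then $e_0\ge1$. Thus (A.3) holds almost surely.

Let $y=\pi_k\vee\mathcal E$ if $\alpha_k<\infty$, and $y=1$ otherwise. Then $(W,y,\mathcal E)$ is admissible. The only condition that needs checking is $\mathcal E\le A_k(W,y)$ in the case $b_k>1$ and $\mathcal E\le(\delta W^{-1/p})^{b_k}$. In that case,
$$\mathcal E=\mathcal E^{1/b_k}\mathcal E^{\nu_k}\le\delta W^{-1/p}y^{\nu_k}\le A_k(W,y).$$
It follows that $\mathcal E^2/y\le1\wedge(\mathcal A/W)$. Integrating gives
$$\mathbb E\frac{\mathcal E^2}{\pi_k\vee\mathcal E}\le C\mathcal A\log\frac3{\mathcal A}\quad(\alpha_k<\infty),\qquad\mathbb E\,\mathcal E^2\le C\mathcal A\quad(\alpha_k=\infty).\tag{A.4}$$

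*Step 4: cross-entropy.* Let $D(x,u)=x\log(x/u)-x+u$, which is at most $(x-u)^2/u$.

If $\alpha_k=\infty$, put $u_k=U_k(Z_*)\vee(1/R)$. Then (A.3) and (A.4) give $\mathbb ED(\pi_k,u_k)\le C\Delta$.

If $\alpha_k<\infty$, put $u_k=U_k(Z_*)\vee\Delta$ and $\Lambda(z)=z^2/(\pi_k\vee z)$, with $\Lambda(0)=0$. Let $z=|u_k-\pi_k|$. For $z\le\pi_k/2$, we have $D(\pi_k,u_k)\le2z^2/\pi_k$. For $z>\pi_k/2$, we have $D(\pi_k,u_k)\le2z\log(1/\Delta)+z$. In both cases,
$$D(\pi_k,u_k)\le C\log(3/\Delta)\Lambda(z).$$
The function $\Lambda$ is increasing, with $\Lambda(z)\le z$ and $\Lambda(2z)\le4\Lambda(z)$. Since $z\le C(e_0+\Delta+\mathcal E)$, we get $\Lambda(z)\le C\{e_0+\Delta+\Lambda(\mathcal E)\}$. By (A.4),
$$\mathbb ED(\pi_k,u_k)\le C\Delta\log^2(3/\Delta).$$

Each $u_k$ lies in $[1/n,1]$. Use Lemma A.2(b), with $\gamma=1-\theta^*$, to form logits within $C/n$ of $\log u_k$. Since $\log\sum_ku_k\le\sum_ku_k-1$, the resulting softmax network $f$ satisfies
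$$\mathrm{KL}(\pi,f(Z))\le\sum_kD(\pi_k,u_k)+C/n .$$
It has $L\le C\log n$ and $s\le C(j_0+1)(N+n^{1-\theta^*})$. If $s\le n$, Lemma A.1 and (3.1) finish the proof. If $s>n$, the claim follows because the risk is bounded. ∎

### A.4 The lower bound

We use Assouad's method [10]. Placing the unused probability mass away from the perturbations follows [1]. Placing bumps in one layer of a composition follows [9].

**Proposition A.5.** *Under Condition (L), for every $N\ge1$,*
$$\inf_{\tilde f}\sup_{P\in\mathcal H_m}\mathcal R_P(\tilde f)\ge c\min\{\mathcal A(N,m),N/n\}.$$

*Proof.* Let $(w,y,a)$ satisfy (3.4) for the pair $(k,l)$. Decreasing $a$ preserves (3.4). It therefore suffices to prove the lower bound $cwa^2/y$ when $wa^2/y\le N/n$.

Let $I$ take each value $1,\dots,N$ with probability $w/N$, and the value $0$ with probability $1-w$. For $\eta\in\{0,1\}^N$, set
$$\zeta=\begin{cases}y+a\eta_I,&I\ge1,\\ y+1,&I=0,\end{cases}\qquad\pi_k=\frac{\zeta}{40K},\qquad\pi_l=\frac2K-\pi_k .$$
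All other class probabilities equal $1/K$. Given $I$, draw $Y$ from $\pi$.

We always have $\pi_k\ge y/(40K)$. Moreover, $\pi_k\ge1/(40K)$ outside an event of probability $w\le y^{\alpha_k}$. Thus $\mathbb P(\pi_k\le x)\le(40Kx)^{\alpha_k}$ for finite $\alpha_k$, while $y=1$ for infinite $\alpha_k$. The other probabilities are at least $1/K$. So Assumption 1 holds for large $R$.

*Step 1: scores.* For each $j\in\{k,l\}$, we construct a separate block of scores $S_j$ and a composition $F_j$ with the parameters of class $j$. They will satisfy
$$F_j(S_j)=\zeta,\qquad|F_j|\le40,\qquad F_k\ge0 .$$
The recorded version of $S_j$ will be a function of $I$ that does not depend on $\eta$.

Fix a smooth nondecreasing function $\varsigma$ with $|\varsigma|\le6$ that is the identity on $[-5,5]$ and is constant near $\pm\infty$. Put $\varsigma_v=|\varsigma|^{\beta_v}$ if $\beta_v\le1$, and $\varsigma_v=\varsigma$ otherwise. Both $\varsigma$ and $\varsigma_v$ have finite $\mathcal C^{\beta_v}$ norm. Unused components of a layer are set to zero. By (3.4), one of the following three cases applies to class $j$.

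*Case 1: $a\le\epsilon_j(N,w^{-1/\omega})$.* Let layer $u$ attain the maximum in $\epsilon_j$. Put $t=t_u$, $e=a^{1/\tilde\beta_u}$ and $M=\lceil N^{1/t}\rceil$. Choose distinct points $x_1,\dots,x_N$ in $-2e\{1,\dots,M\}^t$, and let $x_0=(1,\dots,1)$. For $i\ge1$,
$$|x_i|\le4w^{-\mathbb 1\{u=0\}/\omega}.$$
Take $S_j=x_I$, recorded exactly. Its coordinates have $L^\omega$ norm at most 5.

Let $\varphi$ be smooth and supported in $(-1,1)^t$, with $0\le\varphi\le1=\varphi(0)$. Layer $u$ computes
$$\varphi(x-x_0)+e^{\beta_u}\sum_{i=1}^N\eta_i\,\varphi\Big(\frac{x-x_i}e\Big).$$
The supports are disjoint and $e\le1$, so this function has uniformly bounded $\mathcal C^{\beta_u}$ norm.

Earlier layers apply $\varsigma$ to each of the $t$ coordinates. Condition (L) permits this, and the points $x_i$ are unchanged because $|x_i|\le4$ when $u\ge1$. Each later layer $v$ applies $\varsigma_v$, and we add $y$ at the end. Since $e^{\tilde\beta_u}=a$, we obtain $F_j(S_j)=\zeta$.

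*Case 2: $a\le(m^{-\tau}w^{-1/p})^{b_j\wedge1}$, and either $j=l$ or $b_j\le1$.* Let $F_j=y+\varsigma_q\circ\cdots\circ\varsigma_0$. This equals $y+x^{b_j\wedge1}$ on $[0,1]$. It is nonnegative everywhere if $b_j\le1$, since some layer then takes an absolute value. Put $S_j=(\zeta-y)^{1/(b_j\wedge1)}$.

*Case 3: $j=k$, $b_k>1$ and $a\le m^{-\tau}w^{-1/p}y^{\nu_k}$.* A layer with the smallest $\beta_u$ applies $|\varsigma|^{b_k}$, and the other layers apply $\varsigma$. The required smoothness holds because $b_k=\beta_u$ or $b_k=2$. Put $S_k=\zeta^{1/b_k}$.

In Cases 2 and 3, $S_j\in[0,2]$. Record it as the value it would have for $\eta=0$. The error vanishes when $I=0$. Otherwise it is at most $a^{1/(b_j\wedge1)}$ in Case 2, and at most $ay^{-\nu_k}$ in Case 3. Both are at most $m^{-\tau}w^{-1/p}$, so Assumption 4 holds.

Place the two blocks in disjoint sets of coordinates among the first $r$. Set the remaining true and recorded scores to zero, and let $X=\sum_{i\le r}\xi_i\psi_i$. Take
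$$g_k=\frac{F_k}{40K},\qquad g_l=\frac2K-\frac{F_l}{40K},$$
and let the other functions equal $1/K$. The affine maps are absorbed in the last layers. Assumption 3 then holds with zero error, so all $2^N$ laws belong to $\mathcal H_m$.

*Step 2: testing.* Reveal $I$ for every curve, including the new one. This can only help, and the data reduce to independent pairs $(I,Y)$. Let $D_0\le1$ be the squared Hellinger distance between the two possible probability vectors at a given $I=i\ge1$. Since $a\le y\le1$, we have $D_0\asymp a^2/y$.

If $\eta$ and $\eta'$ differ only in coordinate $i$, their sample laws have Hellinger affinity
$$\Big(1-\frac{wD_0}{2N}\Big)^n\ge\exp(-nwD_0/N)\ge c .$$
By the Cauchy–Schwarz inequality, their overlap $\int\min(dP_\eta^n,dP_{\eta'}^n)$ is at least $c^2/2$. For any estimate at $I=i$, the squared Hellinger distances to the two candidates sum to at least $D_0/2$.

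Average over $\eta$ and sum over $i$ with weights $w/N$. The average Hellinger risk is at least a constant times $wD_0$. Now apply (3.1). ∎

**Remark 4.** When the classes have common composition parameters, we may take $S_l=S_k$ and $F_l=F_k$. Then $\sum_jg_j=1$ everywhere.

The recording errors above can also arise from noiseless sampling on a grid. Let $d=1$, $\psi_j(s)=\sqrt2\cos(\pi js)$ and $r<m<\infty$. The curve
$$\sum_{j\le r}\{\xi_j\psi_j+(\hat\xi_j-\xi_j)\psi_{2m-j}\}$$
has leading scores $\xi_j$. At the points $s=i/m$, it coincides with $\sum_{j\le r}\hat\xi_j\psi_j$.

### A.5 Proofs of the main results

*Evaluation of $\mathcal A(N,\infty)$.* For $N\ge2$, write $(w,y,a)=(N^{-x},N^{-v},N^{-z})$. The first two conditions in (3.4) describe the cone $0\le v\le z$, $x\ge\alpha_kv$. Its generators are
$$(1,0,0),\qquad(0,0,1),\qquad(\alpha_k,1,1),$$
with the last omitted if $\alpha_k=\infty$. The objective is $wa^2/y=N^{-(x+2z-v)}$. The form $x+2z-v$ takes the values $1$, $2$ and $1+\alpha_k$ on the generators. Hence the section $x+2z-v=1$ of the cone projects onto $\mathcal T_k$ in the $(x,z)$ plane.

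For $m=\infty$, the last two conditions in (3.4) read $\Gamma_k(x,z)\ge1$ and $\Gamma_l(x,z)\ge1$. By homogeneity, $\mathcal A(N,\infty)=N^{-1/\Gamma}$. This also holds for $N=1$, since $\mathcal A(1,m)=1$. Consequently,
$$\phi_{n,m}\ge\phi_{n,\infty}\ge n^{-\theta^*},\qquad\phi_{n,\infty}\le3n^{-\theta^*}.\tag{A.5}$$

*Proof of Theorem 3.2.* For the upper bound, apply Proposition A.4 at a minimizer in (3.5). Use (A.5) and $\Delta\ge1/n$.

For the lower bound, let $N$ be the least integer with $\mathcal A(N,m)\le N/n$. Then $2\le N\le n$ and $\phi_{n,m}\le2N/n$. Proposition A.5, applied with $N-1$, gives the bound $c(N-1)/n\ge c\,\phi_{n,m}/4$. ∎

*Proof of Theorem 3.1.* Take $m=\infty$ in Theorem 3.2 and use (A.5). ∎

*Proof of Corollary 3.3.* (a) With common parameters, $A_k(w,y)\le A_l(w,1)$, so the last condition in (3.4) is redundant. The first entry of $A_k$ contributes $N^{-1/\Gamma}$ to the supremum.

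For the second entry, write $(w,y,a)=(\delta^x,\delta^v,\delta^z)$ with $\delta=m^{-\tau}$. The constraint becomes
$$\frac xp+\frac{z-\nu_kv}{b\wedge1}\ge1 .$$
On the three generators, its left side equals $1/p$, $1/(b\wedge1)$ and $\alpha_k/p+1/b$. The cone is largest when $\alpha_k=\alpha$, so the least value of $x+2z-v$ is (3.6). Thus
$$\mathcal A(N,m)=N^{-1/\Gamma}\vee m^{-\tau\kappa}.$$
This gives the order of $\phi_{n,m}$. Proposition A.4 with $N=\lceil n^{1-\theta^*}\rceil$ gives the risk bound.

(b) Here $y=1$. If $a\le\epsilon_j(N,1)$ for some $j$, then $wa^2\le N^{-2/\max_k\gamma_k}$. Otherwise $a\le(m^{-\tau}w^{-1/p})^{b_j\wedge1}$ for two distinct classes $j$. Since $a\le1$, this is equivalent to
$$a\le(m^{-\tau}w^{-1/p})^{b_{(2)}\wedge1}.$$
Every triple with $y=1$ that satisfies this inequality is admissible. By the calculation in (a), the supremum of $wa^2$ over these triples is $m^{-\tau\kappa}$. Hence
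$$m^{-\tau\kappa}\le\mathcal A(N,m)\le N^{-2/\max_k\gamma_k}\vee m^{-\tau\kappa}.$$
Apply Proposition A.4 with $N=\lceil n^{1-\theta}\rceil$. ∎
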